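# A SHORT PENALTY PROOF OF HALPERN-TYPE STRONG CONVERGENCE FOR MONOTONE SPLIT TRI-EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Abed and Hashoosh proved strong convergence of a Halpern-type resolvent algorithm for a monotone split tri-equilibrium problem in Hilbert spaces, coupled with a nonexpansive fixed point problem. We give a short, self-contained proof in their setting: a common solution exists, the resolvents are everywhere defined, and the step size and weights satisfy their control conditions. The proof inserts a quadratic penalty bound into the identity for the norm of a convex combination. This gives a linear recursion whose error term does not depend on the iterates. No preliminary proof of boundedness or asymptotic regularity is needed, and no subsequence of the iterates is taken. A supplement shows that, under the original regularity assumptions, the resolvents need exist only where the algorithm evaluates them.

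2020 Mathematics Subject Classification. 47H09; 47J25; 47J20.

Key words and phrases. split equilibrium; trifunction; Halpern iteration; strong convergence; quadratic penalty.

## 1. INTRODUCTION

This paper gives a new proof of the main theorem of Abed and Hashoosh [1, Theorem 3.1], which concerns a trifunction version of the split equilibrium problem of He [2]. Their algorithm can be written as

$$z_{n+1}=\alpha_nz_0+\varepsilon_nz_n+\rho_nVz_n \tag{1.1}$$

with a single nonexpansive mapping $V$. Reductions of this kind are standard for split problems; see Byrne, Censor, Gibali and Reich [3]. Convergence of (1.1), a variant of Halpern's iteration [4], is also known. The earlier proofs relevant here follow three lines.

The first line shows that $z_n-Vz_n\to0$ and then applies a scalar lemma such as Xu's [5]. The basic theorems for averaged mappings are due to Chidume and Chidume [6] and Suzuki [7]. The proof in [1] belongs to this line and relies on Suzuki's lemma [8].

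The second line controls $z_n-Vz_n$ only along selected indices. Maingé's two-case argument [9] was used in this way by Wang and Cui [10], and by Kanzow and Shehu [11, Theorem 4.1] for (1.1). Saejung and Yotkaew [12] and He and Yang [13] packaged the cases into scalar lemmas. A known variant, whose origin we have not traced, moves a negative multiple of $\|z_n-Vz_n\|^2/\alpha_n$ into the error term of Xu's lemma and examines a subsequence attaining the upper limit of that term. This line contains the shortest earlier proofs known to us.

The third line is quantitative. Kohlenbach [14] and Dinis and Pinto [15] replace weak compactness by estimates for approximate fixed points, and Dumitru and Leuştean [16] obtain rates of metastability for (1.1). Estimates such as [15, Proposition 3.16] hold independently of the iterates. In this respect they are the closest precedent for our approach.

The contributions are the following.

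- (C1) We prove the theorem of [1] without invoking any lemma of [1] or any earlier convergence theorem (Theorem 3.1). The simplification is to keep all three negative terms in the convex-combination identity and estimate them together by one penalty bound.
- (C2) The same proof allows twice the step-size range of [1] and weaker conditions on the weights. We claim no priority for these ranges; see [3] for such step sizes and [17] for work on relaxed control conditions.
- (C3) The everywhere existence of the resolvents, which is part of the setting of [1], does not follow from the conditions listed there (Example 4.2). Under those conditions, we show that the conclusion holds whenever the iterates exist (Proposition 5.2).

Several ingredients are classical and are reproved for completeness. These are the resolvent calculation of Combettes and Hirstoaga [18], the argument for fixed points of compositions (compare [19]), the convergence of Courant's quadratic penalty method [20], and the Browder–Opial demiclosedness argument [21]. The part we have not seen elsewhere is their use in Step 3 of the proof.

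## 2. PRELIMINARIES

All Hilbert spaces are real. We use the facts that bounded sequences have weakly convergent subsequences and that the norm is weakly lower semicontinuous. Expanding inner products gives, for $\alpha+\varepsilon+\rho=1$,

$$\begin{aligned}\|\alpha u+\varepsilon x+\rho y\|^2={}&\alpha\|u\|^2+\varepsilon\|x\|^2+\rho\|y\|^2\\&-\alpha\varepsilon\|x-u\|^2-\alpha\rho\|y-u\|^2-\varepsilon\rho\|x-y\|^2.\end{aligned} \tag{2.1}$$

A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz. It is *firmly nonexpansive* if, on its domain,

$$\langle Sx-Sy,\,(I-S)x-(I-S)y\rangle\ge0, \tag{2.2}$$

or, equivalently,

$$\|Sx-Sy\|^2\le\|x-y\|^2-\|(I-S)x-(I-S)y\|^2. \tag{2.3}$$

**Definition 2.1** (following [1]). Let $\mathcal A$ be a nonempty closed convex subset of a Hilbert space $\mathcal H$. Let $f_1:\mathcal A^2\to\mathbb R$ and $f_2:\mathcal A^3\to\mathbb R$, and put

$$\Phi_a(d,e)=f_1(d,e)+f_2(a,d,e),$$

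$$\operatorname{Ep}(f_1,f_2)=\{d\in\mathcal A:\Phi_a(d,e)\ge0\text{ for all }a,e\in\mathcal A\}.$$

We call $(f_1,f_2)$ a *monotone pair* if there is $h:\mathcal A^2\to\mathbb R$ such that, for all $a,d,e\in\mathcal A$,

$$f_1(d,e)+f_1(e,d)\le h(d,e)\le-f_2(a,d,e)-f_2(a,e,d). \tag{2.4}$$

For fixed $r>0$, a *resolvent point* of $g\in\mathcal H$ is a point $d\in\mathcal A$ with

$$\Phi_a(d,e)+\tfrac1r\langle e-d,d-g\rangle\ge0\qquad\text{for all }a,e\in\mathcal A. \tag{2.5}$$

**Lemma 2.2.** *For a monotone pair, each $g$ has at most one resolvent point $Sg$. The resolvent $S$ is firmly nonexpansive on its domain, and $\operatorname{Fix}(S)=\operatorname{Ep}(f_1,f_2)$.*

*Proof.* Let $d,d'$ be resolvent points of $g,g'$. Fix $a$, test the inequality for each point at the other, and add. Since $\Phi_a(d,d')+\Phi_a(d',d)\le0$ by (2.4), we obtain

$$\langle d-d',(g-d)-(g'-d')\rangle\ge0.$$

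This gives uniqueness when $g=g'$, and (2.2) in general. For $d=g$, condition (2.5) is the definition of $\operatorname{Ep}(f_1,f_2)$. $\square$

## 3. MAIN RESULTS

We fix the setting, compare the argument with earlier ones, and then prove the theorem.

### 3.1. Problem Formulation

For $i=1,2$, let $\mathcal A_i$ be a nonempty closed convex subset of a Hilbert space $\mathcal H_i$. Let $(\beta_1,\beta_2)$ and $(\theta_1,\theta_2)$ be monotone pairs on $\mathcal A_1$ and $\mathcal A_2$, respectively. Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $L=\|A\|^2$, which is the spectral radius of $A^*A$. The split tri-equilibrium problem has solution set

$$\mathcal M=\{x\in\operatorname{Ep}(\beta_1,\beta_2):Ax\in\operatorname{Ep}(\theta_1,\theta_2)\}.$$

As in [1, Section 3.1], the algorithm is formulated for everywhere-defined resolvents

$$S_1=S_r^{\beta_1,\beta_2}:\mathcal H_1\to\mathcal A_1,\qquad S_2=S_r^{\theta_1,\theta_2}:\mathcal H_2\to\mathcal A_2 .$$

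Both inequalities in (2.4) are hypotheses of [1]. The further convexity and continuity conditions imposed there are not needed in this section.

### 3.2. Comparison with Existing Proofs

Let $q$ be the expected limit. In Hilbert space, the usual proofs rest on an estimate of the form

$$\|z_{n+1}-q\|^2\le(1-\alpha_n)\|z_n-q\|^2+2\alpha_n\langle z_0-q,z_{n+1}-q\rangle .$$

The last term depends on the iterates, and most of the work goes into controlling it. One bounds the iterates, shows that residuals and increments vanish along suitable indices, passes to weak cluster points, and applies the variational inequality for the projection. An itemized example appears in [15, Section 2.3].

That inner product does not occur below. Weak compactness is used once, for a minimization problem that does not involve the iterates or the weights.

TABLE 1. Ingredients of the convergence proofs.

| Method | Prior bound on iterates | Proof that $z_n-Vz_n\to0$ | Weak limits of iterates | Sequence tools |
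|---|---|---|---|---|
| Abed–Hashoosh [1] | Yes | Whole sequence | Yes | Lemmas of Suzuki and Xu |
| Two cases [9, 10] | Yes | Separately in each case | Yes | Lemmas of Maingé and Xu |
| Subsequence criteria [12, 13] and the variant in Section 1 | Yes | Along subsequences | Yes | The criterion, or Xu's lemma |
| This paper | No | Not needed | No | $\prod(1-\alpha_n)=0$ |

### 3.3. Convergence Analysis

**Theorem 3.1.** *In the setting of Section 3.1, let $\mathcal T:\mathcal A_1\to\mathcal A_1$ be nonexpansive, and suppose that $\Omega=\operatorname{Fix}(\mathcal T)\cap\mathcal M\neq\emptyset$. Let $\varkappa>0$ satisfy $\varkappa L<2$. Given $z_0\in\mathcal H_1$, define*

$$d_n=S_1\big[z_n+\varkappa A^*(S_2-I)Az_n\big],\qquad z_{n+1}=\alpha_nz_0+\varepsilon_nz_n+\rho_n\mathcal Td_n, \tag{3.1}$$

*where $\alpha_n,\varepsilon_n,\rho_n\in[0,1]$ satisfy*

- (a) *$\alpha_n+\varepsilon_n+\rho_n=1$ and $\sum_n\alpha_n=\infty$;*
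- (b) *for each integer $k\ge1$, one has $k\alpha_n\le\varepsilon_n\rho_n$ for all sufficiently large $n$.*

*Then $z_n$ converges strongly to $P_\Omega(z_0)$, the unique point of $\Omega$ nearest to $z_0$.*

This contains [1, Theorem 3.1]. The hypotheses there include $\varkappa L<1$, condition (a), $\alpha_n\to0$, and $0<\liminf\varepsilon_n\le\limsup\varepsilon_n<1$. They imply $\liminf\varepsilon_n\rho_n>0$, and hence (b). The remaining condition $(\zeta4)$ of [1] is not needed.

*Proof.* **Step 1 (Reduction to one mapping).** Put

$$R=(I-S_2)A,\qquad U=I-\varkappa A^*R,\qquad V=\mathcal TS_1U,$$

so that (3.1) becomes (1.1). By Lemma 2.2, $S_1$ and $S_2$ are firmly nonexpansive and

$$\Omega=\{x: Rx=0,\ S_1x=x,\ \mathcal Tx=x\}.$$

Inequality (2.2) for $S_2$ gives $\langle A(x-y),Rx-Ry\rangle\ge\|Rx-Ry\|^2$. Expanding the square and using $\|A^*\|^2=L$, we get

$$\|Ux-Uy\|^2\le\|x-y\|^2-\varkappa(2-\varkappa L)\|Rx-Ry\|^2 .$$

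Now (2.3) for $S_1$ and nonexpansiveness of $\mathcal T$ give

$$\begin{aligned}\|Vx-Vy\|^2\le\|x-y\|^2&-\varkappa(2-\varkappa L)\|Rx-Ry\|^2\\&-\|(I-S_1)Ux-(I-S_1)Uy\|^2 .\end{aligned} \tag{3.2}$$

Thus $V$ is nonexpansive, and clearly $\Omega\subset\operatorname{Fix}(V)$. Conversely, let $Vx=x$ and take $y\in\Omega$ in (3.2). Both subtracted terms must vanish. The first gives $Rx=0$, so $Ux=x$. The second then gives $S_1x=x$, whence $\mathcal Tx=Vx=x$. Therefore $\operatorname{Fix}(V)=\Omega$.

**Step 2 (The penalized distance).** For integers $k\ge1$, define

$$\mu_k=\inf_{x\in\mathcal H_1}\big(\|x-z_0\|^2+k\|x-Vx\|^2\big). \tag{3.3}$$

These numbers are nonnegative, nondecreasing in $k$, and at most $\|p-z_0\|^2$ for every $p\in\Omega$. Hence they have a limit $\mu\le\operatorname{dist}(z_0,\Omega)^2$. Choose $x_k$ with

$$\|x_k-z_0\|^2+k\|x_k-Vx_k\|^2\le\mu+1/k .$$

Then $\{x_k\}$ is bounded and $x_k-Vx_k\to0$. A subsequence converges weakly to a point $q$ with $\|q-z_0\|^2\le\mu$. Along this subsequence,

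$$\begin{aligned}\|q-Vq\|^2+2\langle x_k-q,q-Vq\rangle&=\|x_k-Vq\|^2-\|x_k-q\|^2\\&\le\big(\|x_k-Vx_k\|+\|x_k-q\|\big)^2-\|x_k-q\|^2\longrightarrow0 .\end{aligned}$$

The inner product tends to zero, so $Vq=q$. Consequently

$$q\in\Omega,\qquad\|q-z_0\|^2=\mu=\operatorname{dist}(z_0,\Omega)^2. \tag{3.4}$$

**Step 3 (Strong convergence).** Write $s_n=\|z_n-q\|^2$ and $\delta_n=\|z_n-Vz_n\|$. Apply (2.1) to $z_0-q$, $z_n-q$ and $Vz_n-q$. Since $\|Vz_n-q\|^2\le s_n$,

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big[\mu-\varepsilon_n\|z_n-z_0\|^2-\rho_n\|Vz_n-z_0\|^2\big]-\varepsilon_n\rho_n\delta_n^2 .$$

Fix $k$. The mapping $V$ moves each of the points $z_n$ and $Vz_n$ by at most $\delta_n$. By (3.3), both $\|z_n-z_0\|^2$ and $\|Vz_n-z_0\|^2$ are therefore at least $\mu_k-k\delta_n^2$. As $\varepsilon_n+\rho_n=1-\alpha_n\le1$, it follows that

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big[\mu-(1-\alpha_n)\mu_k\big]+(k\alpha_n-\varepsilon_n\rho_n)\delta_n^2 .$$

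By (b), there is $N$ such that $k\alpha_n\le\varepsilon_n\rho_n$ for $n\ge N$. For these $n$, the last term is nonpositive and $\alpha_n\le1/k$. With $\eta_k=\mu-(1-1/k)\mu_k$, we obtain

$$s_{n+1}-\eta_k\le(1-\alpha_n)(s_n-\eta_k)\qquad(n\ge N). \tag{3.5}$$

By (a), $\prod_{j=N}^{n}(1-\alpha_j)\le\exp\big(-\sum_{j=N}^n\alpha_j\big)\to0$. Iterating (3.5) thus gives $\limsup_n s_n\le\eta_k$. Since $\eta_k\to0$, we conclude that $z_n\to q$.

This step applies to every $q$ satisfying (3.4). Hence the nearest point is unique, and $q=P_\Omega(z_0)$. $\square$

**Corollary 3.2.** *Let $S_i:\mathcal H_i\to\mathcal H_i$ $(i=1,2)$ be any firmly nonexpansive mappings, and let $\mathcal T:\mathcal H_1\to\mathcal H_1$ be nonexpansive. Let $A$, $\varkappa$ and the weights be as in Theorem 3.1. If*

$$\Omega=\operatorname{Fix}(\mathcal T)\cap\operatorname{Fix}(S_1)\cap A^{-1}(\operatorname{Fix}(S_2))\ne\emptyset,$$

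*then the sequence $\{z_n\}$ in (3.1) converges strongly to $P_\Omega(z_0)$.*

*Proof.* Steps 1–3 use only these properties of the mappings and this description of $\Omega$. $\square$

## 4. EXAMPLES

The first example computes the quantities in the proof. The second concerns the existence of resolvents.

**Example 4.1.** Take the data of [1, Example 4.1]: $\mathcal H_1=\mathcal H_2=\mathbb R$, $S_1x=S_2x=\mathcal Tx=x/2$, $Ax=2x$, $\varkappa=1/5$ and $z_0=1$. Then $Vx=3x/20$, $q=0$ and $\mu=1$. With $c=(17/20)^2$,

$$\mu_k=\min_x\big((x-1)^2+kcx^2\big)=\frac{kc}{1+kc},\qquad\eta_k=\frac{1+c}{1+kc}.$$

Thus the error term in (3.5) has order $1/k$.

**Example 4.2.** Besides (2.4), the conditions in [1, Lemma 2.7] are:

- (i) $f_2(a,d,d)=0$;
- (ii) $f_1(d,\cdot)$ is convex, $f_1(\cdot,e)$ is upper semicontinuous, and $f_1$ is $0$-diagonally convex (in particular, $f_1(d,d)\ge0$);
- (iii) $f_2(a,\cdot,e)$ is hemicontinuous, and $f_2(a,d,\cdot)$ is convex and lower semicontinuous;
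- (iv) $h(\cdot,e)$ is lower semicontinuous, and $h(d,\cdot)$ is convex.

On $\mathcal A=\mathbb R$, the functions $f_1=h=0$ and $f_2(a,d,e)=a^2d(e-d)$ satisfy (2.4) and (i)–(iv), and $\operatorname{Ep}(f_1,f_2)=\{0\}$. Condition (2.5) is quantified over all $a$ and $e$, as in Step 4 of the proof in [1]. Here it requires $a^2d+(d-g)/r=0$ for every $a$, which forces $d=g=0$.

So these conditions alone do not make the algorithm well defined, and some existence assumption must be read as part of the original statement. Proposition 5.2 shows that existence of the iterates is enough.

## 5. APPLICATIONS

The two results below are consequences of Section 3 and are not used in the proof of Theorem 3.1.

### 5.1. Application to Split Equilibrium Problems and Variational Inequalities

We use the following existence result [18, Lemma 2.12]. Suppose that $F:\mathcal A^2\to\mathbb R$ satisfies, for all $d,e,w\in\mathcal A$,

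$$F(d,d)=0,\qquad F(d,e)+F(e,d)\le0,\qquad\limsup_{t\downarrow0}F(d+t(w-d),e)\le F(d,e),$$

and that each $F(d,\cdot)$ is convex and lower semicontinuous. Then the resolvent of the pair $(F,0)$ is everywhere defined.

**Corollary 5.1.** *Let $F_1,F_2$ be such bifunctions on $\mathcal A_1,\mathcal A_2$, and take $(\beta_1,\beta_2)=(F_1,0)$ and $(\theta_1,\theta_2)=(F_2,0)$. Let $A$, $\mathcal T$, $\varkappa$ and the weights be as in Theorem 3.1, with $\Omega\ne\emptyset$. Then (3.1) is well defined and $z_n\to P_\Omega(z_0)$.*

*Proof.* The resolvents exist by the quoted result, and (2.4) holds with $h=0$. Apply Theorem 3.1. $\square$

The choice $F_i(d,e)=\langle B_id,e-d\rangle$, with $B_i:\mathcal A_i\to\mathcal H_i$ monotone and hemicontinuous, gives the split variational inequality problem.

### 5.2. Application to Partially Defined Resolvents

Here we use the Kirszbraun–Valentine theorem [22]: a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

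**Proposition 5.2.** *Suppose that both monotone pairs also satisfy (i)–(iv) of Example 4.2. Then Theorem 3.1 remains true if the resolvents are assumed to exist only at the points where (3.1) evaluates them.*

*Proof.* Consider each $S_i$ on the set of all points that have a resolvent point. Inequality (2.2) is equivalent to nonexpansiveness of $2S-I$. Extending $2S_i-I$ therefore gives a firmly nonexpansive extension of $S_i$ to $\mathcal H_i$. Extend $\mathcal T$ by $\mathcal TP_{\mathcal A_1}$, which has the same fixed points.

The iterates are unchanged. By Corollary 3.2, $z_n\to q=P_{\Omega'}(z_0)$, where $\Omega'\supset\Omega$ is the solution set for the extended mappings. It suffices to show that $q\in\Omega$.

We have $\mathcal Tq=q$. By continuity of the extensions, $Uz_n$ and $S_1Uz_n$ tend to $q$, while $Az_n$ and $S_2Az_n$ tend to $Aq$. So it remains to prove, for either pair, that $g_n\to w$ and $w_n=Sg_n\to w$ imply $w\in\operatorname{Ep}(f_1,f_2)$.

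The set $\mathcal A$ is closed, so $w\in\mathcal A$. For $a,e\in\mathcal A$, (2.4) and (2.5) give

$$f_2(a,e,w_n)+h(w_n,e)-f_1(w_n,e)\le-\Phi_a(w_n,e)\le\tfrac1r\langle e-w_n,w_n-g_n\rangle\to0 .$$

The left side is lower semicontinuous as a function of $w_n$. Together with (2.4), this yields

$$\Phi_a(e,w)\le f_2(a,e,w)+h(w,e)-f_1(w,e)\le0\qquad(a,e\in\mathcal A).$$

We finish with Minty's classical argument. For $e_t=w+t(e-w)$ and $0<t\le1$, convexity gives

$$0\le\Phi_a(e_t,e_t)\le t\,\Phi_a(e_t,e)+(1-t)\Phi_a(e_t,w)\le t\,\Phi_a(e_t,e).$$

Divide by $t$ and let $t\downarrow0$. By (ii) and (iii), $\Phi_a(w,e)\ge0$, as required. $\square$

## 6. CONCLUSION

The theorem of Abed and Hashoosh follows from three short steps. The algorithm is driven by one nonexpansive mapping. The squared distance from $z_0$ to the fixed point set of that mapping is the limit of the penalized values (3.3). Substituting those values in (2.1) gives the linear recursion (3.5), which proves strong convergence and identifies the limit at the same time.
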